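# The Blind Inverse Problem for Correlated Wishart Matrices and Their Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study correlated Wishart matrices for which both correlation matrices are unknown. Among spectra that have no interval of positive analytic density, the limiting eigenvalue distribution of one covariance matrix determines both genuine spectra, up to the symmetries of the ensemble. For products of correlated matrices, and for free additive and multiplicative convolutions, any number of such spectra are determined if their supports are connected. For spectra with gaps, uniqueness can fail with three factors. We give an explicit example and find the form that every three-factor exception must take. The method also applies to unknown exponential and ARMA autocorrelations.

---

Correlated Wishart matrices describe data in which both the measured quantities and the successive measurements are dependent. Such data arise in finance, in communication and in genomics. The ensemble is given by

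$$\mathbf X=\mathbf C^{1/2}\,\mathbf Y\,\mathbf A^{1/2},\qquad \mathbf c=\frac1T\,\mathbf X\mathbf X^{\tau},\tag{1}$$

where $\mathbf Y$ is an $N\times T$ matrix of independent standard Gaussian numbers and $\mathbf C$, $\mathbf A$ are positive definite. By a *spectrum* we mean a probability measure with compact support in $(0,\infty)$. We let $N/T\to r\in(0,\infty)$ and assume that the eigenvalue distributions of $\mathbf C$ and $\mathbf A$ converge to spectra $\mu_{\mathbf C}$ and $\mu_{\mathbf A}$. The eigenvalue distribution of $\mathbf c$ then converges almost surely to a measure $\rho$.

Burda, Jurkiewicz and Wacław [1] distinguish the **direct problem**, of computing $\rho$, from the **inverse problem**, of recovering the spectra of $\mathbf C$ and $\mathbf A$. The direct problem is solved [1–4]. The inverse problem is well understood when $\mathbf A$ is known [5–7]. We consider its blind version, in which neither matrix is known. The relations of [1] between the moments of the three measures begin with

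$$m_{\mathbf c1}=M_{\mathbf C1}M_{\mathbf A1},\qquad m_{\mathbf c2}=M_{\mathbf C2}M_{\mathbf A1}^2+rM_{\mathbf C1}^2M_{\mathbf A2},\qquad\dots$$

Each order brings one equation and two unknowns, so the problem appears to be badly underdetermined.

The confounding of row and column correlations was analysed by Efron [8] and Hoff [9]. Methods that overcome it use structure in a known basis, such as sparsity [10] or stationarity in time [11]. For eigenvalues alone, Ying [12] gave a numerical method for one-parameter families of atomic measures, and noted that the general problem is ill-posed. In free probability, decompositions into indecomposable measures have been studied and are known not to be unique [13, 14]. We show that a single qualitative condition removes the ambiguity.

Call a measure **nowhere analytic** if there is no open interval on which it is given by a strictly positive real-analytic density. This is a large nonparametric class. For instance, if $B$ is a Brownian motion integrated $k$ times, the density proportional to $e^{B(\lambda)}$ on an interval is $C^k$ and almost surely nowhere analytic. The class also contains $C^\infty$ densities, all singular measures, and mixtures of a nowhere analytic density with a singular measure.

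**Theorem 1.** *If two pairs of nowhere analytic spectra give the same $\rho$, they coincide up to the rescaling $\mathbf C\to b\mathbf C$, $\mathbf A\to b^{-1}\mathbf A$ and, when $r=1$, the exchange of the two spectra.*

We shall see that the theorem becomes false if even one of the four spectra is exempted from the hypothesis. We derive it from a result on any number of spectra, for which we use the conjugate variables of [1, 5].

A *factor* is a spectrum $\mu$ together with a *weight* $r>0$. Up to sign and weight, its moment generating function is

$$f(u)=-rM_\mu(u)=r\int\frac{\lambda}{\lambda-u}\,d\mu(\lambda).\tag{2}$$

This function maps the upper half-plane $\mathbb H$ into itself, has a simple zero at infinity, and satisfies $f(0)=r$. The *conjugate variable* $u(y)$ is the local inverse of $f$ with $u(0)=\infty$. It determines the factor, and rescaling $\mu$ multiplies it by a constant.

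Give $\mu_{\mathbf C}$ and $\rho$ the weight $r$, and $\mu_{\mathbf A}$ the weight $1$. We use (2) for $\rho$ even if its support contains zero. The solution of the direct problem in [1] then reads

$$u_\rho(y)=-y\,u_{\mathbf C}(y)\,u_{\mathbf A}(y).\tag{3}$$

This formula and the almost sure convergence are rigorous for nonnegative $\mathbf C$ and $\mathbf A$ [3]. They are stated in Proposition 1.1 of [4], where $u_{\mathbf C}=-1/\tilde\delta$, $u_{\mathbf A}=-1/\delta$ and $y=-z\delta\tilde\delta$.

The same variables describe the chains that occur in multiple scattering and in linear networks:

$$\mathbf X=\mathbf C_0^{1/2}\mathbf Y_1\mathbf C_1^{1/2}\cdots\mathbf Y_L\mathbf C_L^{1/2},\qquad \mathbf c=T^{-L}\mathbf X\mathbf X^\tau .\tag{4}$$

Here the $\mathbf Y_l$ are independent, and $\mathbf C_l$ has dimension $N_l$ and weight $r_l=\lim N_l/T$. Give $\rho$ the weight $r_0$. Conditioning on the inner matrices and applying (3) repeatedly, we obtain

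$$u_\rho(y)=(-y)^L\,u_0(y)\,u_1(y)\cdots u_L(y).\tag{5}$$

For weight one, the $S$-transform is $S_\mu(-y)=(y-1)/(y\,u(y))$. Thus the free multiplicative convolution $\boxtimes$ also amounts to multiplying conjugate variables [15].

We can now see why all four spectra in Theorem 1 must be restricted. For $r\le1$, let $\nu$ be the limiting spectrum of an $N\times N$ corner of a randomly rotated $\mathbf A$. It satisfies $S_\nu(x)=S_{\mu_{\mathbf A}}(rx)$ [15]. By (3), the pair $(\mu_{\mathbf C}\boxtimes\nu,\delta_1)$ gives the same $\rho$ as $(\mu_{\mathbf C},\mu_{\mathbf A})$. For $r>1$ one exchanges the roles of the two matrices.

In all these problems, two explanations of the same data give a **relation**

$$u_1(y)\cdots u_k(y)=\text{const}\cdot\tilde u_1(y)\cdots\tilde u_k(y).\tag{6}$$

The two sides of a relation have equally many factors, because each variable has a simple pole at $y=0$. A relation is *minimal* if no nonempty proper subcollection of its factors, kept on their respective sides, forms a relation. Every relation splits into minimal ones. A relation with $k=1$ is *trivial*: it says that the two weights are equal and that the spectra differ by a rescaling.

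The *gaps* of $\mu$ are the components of $\hat{\mathbb R}\setminus\operatorname{supp}\mu$, where $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$. On each gap $f$ is real and increasing. The *outer gap* is the one containing infinity. We call $\mu$ **resonant** if $f$ maps some other gap onto exactly the same interval as the outer gap. A measure with connected support is never resonant.

**Theorem 2.** *Every nontrivial minimal relation between nowhere analytic factors has the following properties.*

*(a) All its factors have the same weight.*

*(b) All its factors are resonant.*

*(c) It has $k\ge3$. If $k=3$, the functions (2) on the two sides have the form*

$$f,\ \ \tilde f\circ b_1,\ \ \tilde f\circ b_2\qquad\text{and}\qquad \tilde f,\ \ f\circ b_3,\ \ f\circ b_4,$$

*where the $b_i$ are rational functions of degree two.*

*(d) If one factor is finitely supported, then all are, and on each side two of the functions (2) share a critical value. If also $k=3$, the numbers of atoms on each side are $n,2n,2n$ for some $n$.*

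The proof continues all the conjugate variables together. If some of them reached the real axis before the others, the relation would continue one of the functions (2) through its support and produce an analytic density (Appendix 1). Hence they all reach the axis together. By reflection they are then algebraic functions of one another, although the functions (2) may be very irregular. It remains to compare poles on a compact Riemann surface (Appendix 2).

Theorem 1 follows from (3) and part (c), since a relation with $k=2$ must split into two trivial ones. Splitting the relation given by (5) yields the following.

**Corollary 1.** *Consider chains (4) with given $L$, given weights and nowhere analytic spectra. Up to rescalings and permutations among equal weights, $\rho$ determines every non-resonant spectrum of the chain. It determines all spectra of a given weight if the resonant ones of that weight*

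1. *number at most two, or*
2. *are finitely supported, and their functions (2) have pairwise disjoint sets of critical values, or*
3. *are three finitely supported measures whose numbers of atoms are not $n,2n,2n$.*

In particular, all spectra of a chain of any length are determined if their supports are connected, or if no weight occurs three times.

**These results hold for free convolutions as well.** For $\boxtimes$ we take all weights equal to one. For the additive convolution $\boxplus$ of compactly supported measures on $\mathbb R$, we replace (2) by $f(u)=\int d\mu(\lambda)/(\lambda-u)$. Then $R_\mu(-y)=u(y)+1/y$, so products in (6) become sums, rescalings become translations, and there are no weights. The appendices indicate the few changes in the proof. Lists of different lengths can be padded with point masses, which are not resonant. Hence the number of nondegenerate nowhere analytic factors in a free convolution is always determined.

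The bound $k\ge3$ is attained.

**Theorem 3.** *For every $r>0$ there are two triples of factors of weight $r$, each with $2$, $4$ and $4$ atoms, which satisfy (6) and are not related by rescaling and reordering. The corresponding statement holds for $\boxplus$.*

*Proof.* Put $\varphi_{c,v}(x)=x-v/(x-c)$ and

$$\begin{aligned}
F_1&=\varphi_{0,25}, & F_2&=\varphi_{0,16}\circ\varphi_{0,1}, & F_3&=\varphi_{0,16}\circ\varphi_{0,16},\\
\tilde F_1&=\varphi_{0,16}, & \tilde F_2&=\varphi_{0,25}\circ\varphi_{3,4}, & \tilde F_3&=\varphi_{0,25}\circ\varphi_{-3,4}.
\end{aligned}$$

These functions preserve $\mathbb H$ and behave as $x+O(1/x)$ at infinity. Their reciprocals are therefore Cauchy transforms of probability measures, with $2$, $4$ and $4$ atoms.

Let $x_i(\eta)$ and $\tilde x_i(\eta)$ be the inverse functions near infinity, and write $q=x_1$, $p=\tilde x_1$. Since $\varphi_{c,v}^{-1}(\eta)=\frac12\big(\eta+c+\sqrt{(\eta-c)^2+4v}\big)$, for large positive $\eta$ we have

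$$\begin{aligned}
x_1+x_2+x_3&=p+q+\tfrac12\Big[\sqrt{p^2+4}+\sqrt{p^2+64}\Big],\\
\tilde x_1+\tilde x_2+\tilde x_3&=p+q+\tfrac12\Big[\sqrt{q^2-6q+25}+\sqrt{q^2+6q+25}\Big].
\end{aligned}$$

Now use $p^2=p\eta+16$ and $q^2=q\eta+25$. The product of the two roots in the first bracket is $p\sqrt{\eta^2+100}=p(2q-\eta)$. In the second it is $q\sqrt{\eta^2+64}=q(2p-\eta)$. It follows that both brackets have square $4pq+100$, so

$$x_1+x_2+x_3=\tilde x_1+\tilde x_2+\tilde x_3 .\tag{7}$$

This says that the two free additive convolutions are equal. The triples differ, since their two-atom members have atoms at $\pm5$ and at $\pm4$.

For products, let $a_i$ be the smallest zero of $F_i$ and put

$$f_i(u)=\frac1{1/r-F_i(u+a_i)},$$

and likewise with tildes. This rational function preserves $\mathbb H$, vanishes at infinity, equals $r$ at zero and has only positive poles. So it has the form (2). Its conjugate variable is $x_i(\eta)-a_i$, with $\eta=1/r-1/y$.

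Consider the compact Riemann surface of the six functions $x_i,\tilde x_i$. For $\eta\in\hat{\mathbb R}$ all solutions of $F_i(x)=\eta$ and $\tilde F_i(x)=\eta$ are simple and lie in $\hat{\mathbb R}$. The part of the surface over $[-\infty,0]$ is thus a disjoint union of arcs.

On such an arc, $x_i-a_i$ has a pole at one end exactly when it has a zero at the other. Indeed, both occur exactly when $x_i$ is the smallest solution along the arc. These poles and zeros are simple, and there are no others. At a pole $x_i=\eta+O(1)$, so by (7) equally many variables of the two sides have a pole on each arc. Hence $\prod(x_i-a_i)/\prod(\tilde x_i-\tilde a_i)$ has no zeros or poles and is constant.

Finally, critical values are unchanged by rescaling, and those of $F_1$ and $\tilde F_1$ are $\pm10i$ and $\pm8i$. So the two-atom factors again differ. ∎

The example rests on the dihedral group of order eight. The same group is responsible for the reducible sum of Chebyshev polynomials $T_4(x)+T_4(x')$ of Davenport, Lewis and Schinzel [16].

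We return to the ensemble (1) and consider stationary autocorrelations. The main example of [1] is $A_{\alpha\beta}=e^{-|\alpha-\beta|/t}$. Its spectrum has an analytic density, so Theorem 1 does not cover it. For any ARMA process with positive spectral density $s(\theta)$, Szegő's theorem gives

$$M_{\mathbf A}(u)=\frac1{2\pi}\int_0^{2\pi}\frac{s(\theta)\,d\theta}{u-s(\theta)} .$$

This is a finite sum of residues, and hence an algebraic function of $u$ (compare [17]). In the exponential case

$$M_{\mathbf A}(u)=(u^2-2\kappa u+1)^{-1/2},\qquad\kappa=\coth(1/t),\tag{8}$$

and $\kappa=1$ corresponds to $\mathbf A=\mathbf 1_T$.

**Theorem 4.** *Let $\mu_{\mathbf C}$ and $\tilde\mu_{\mathbf C}$ be nowhere analytic. Let $\mu_{\mathbf A}$ and $\tilde\mu_{\mathbf A}$ have mean one and algebraic moment generating functions. Suppose that the two pairs give the same $\rho$. If $\mu_{\mathbf C}$ has infinite support, or if both autocorrelations are exponential, then the pairs are equal.*

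No bound on the ARMA order is needed.

*Proof.* By (3), $u_{\mathbf C}/\tilde u_{\mathbf C}=\tilde u_{\mathbf A}/u_{\mathbf A}$ is an algebraic function $\Psi(y)$ with $\Psi(0)=1$. If $\Psi$ is constant, we are done.

Otherwise Lemma 1 of Appendix 1 gives a surface $\Sigma$ on which $y$, $u_{\mathbf C}$ and $\tilde u_{\mathbf C}$ are proper maps onto $\mathbb H$. For compact $E\subset\mathbb H$, the set $f_{\mathbf C}^{-1}(E)=u_{\mathbf C}(y^{-1}(E))$ is then compact. Thus $f_{\mathbf C}$ is a proper self-map of $\mathbb H$, so it is rational, and the same holds for $\tilde f_{\mathbf C}$. Both spectra are therefore finitely supported. This settles the first case.

In the exponential case we may assume $\kappa>\tilde\kappa\ge1$. All four variables are now algebraic. By (8), $y^2(u_{\mathbf A}^2-2\kappa u_{\mathbf A}+1)=1$, so the two branches of $u_{\mathbf A}$ take the values $0$ and $2\kappa$ at $y=-1$. They are exchanged around $y=i/\sqrt{\kappa^2-1}$, where $\tilde u_{\mathbf A}$ does not branch. We can therefore continue to a point over $y=-1$ at which $u_{\mathbf A}=0$ and $\tilde u_{\mathbf A}=2\tilde\kappa$. There $u_{\mathbf C}$ and $\tilde u_{\mathbf C}$ are finite and nonzero, because $f(0)=r$ and $f(\infty)=0$. This contradicts $u_{\mathbf C}u_{\mathbf A}=\tilde u_{\mathbf C}\tilde u_{\mathbf A}$. ∎

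Uniqueness leads to recovery from a single realization. Normalize the pairs by $M_{\mathbf C1}=M_{\mathbf A1}$, and regard them as unordered if $r=1$.

**Corollary 2.** *Let $\mathcal K$ be a weakly compact set of normalized pairs of nowhere analytic spectra, all supported in a fixed compact interval. Estimate the pair by an element of $\mathcal K$ whose $\rho$ is nearest, in the Lévy metric, to the eigenvalue distribution of one matrix $\mathbf c$. If the true pair lies in $\mathcal K$, the estimate converges to it almost surely.*

*Proof.* The moments of $\rho$ are polynomials in those of the pair, and the supports are uniformly bounded. So the map from the pair to $\rho$ is continuous. By Theorem 1 it is injective on $\mathcal K$, and by compactness its inverse is continuous. The distance between the fitted and the true $\rho$ is at most twice the distance between the observed distribution and the true $\rho$, which tends to zero. ∎

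Every Borel probability law on such pairs, for example one built from the random densities above, gives mass arbitrarily close to one to some compact $\mathcal K$. Since (3) also holds for complex matrices and for general i.i.d. entries of mean zero and variance one [3, 4], Theorems 1 and 4 and Corollary 2 apply to these ensembles too.

In summary, the eigenvalues of one correlated Wishart matrix determine both genuine spectra within the nowhere analytic class. In longer products, ambiguity requires at least three resonant factors of equal weight, and it does occur with three. Our theorems concern uniqueness and consistency, and they give no rate of convergence. Finding such rates, and classifying the relations with four or more resonant factors, remain open problems.

## Appendix 1

We write a relation as a product over an index set $I$ with exponents $\epsilon_i=\pm1$. To include Theorem 4, we allow an algebraic function on the right:

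$$\prod_{i\in I}u_i(y)^{\epsilon_i}=\Psi(y).\tag{9}$$

Let $\mathcal Y$ be the part of the Riemann surface of $\Psi$ lying over $y\in\mathbb H$. For constant $\Psi$ this is just $\mathbb H$. For $J\subset I$, let $\Sigma_J$ be the normalization of the analytic curve

$$\big\{(\eta,(u_j)_{j\in J})\in\mathcal Y\times\mathbb H^J:\ f_j(u_j)=y(\eta)\ \text{ for all } j\in J\big\}.$$

It is a possibly disconnected Riemann surface, and its map to $\mathcal Y\times\mathbb H^J$ is proper. The coordinates are nonconstant on every component. Let $\Sigma$ be the component of $\Sigma_I$ that contains the germs in (9) for small $y\in\mathbb H$. By the identity theorem, (9) holds throughout $\Sigma$.

We use the hypothesis on the spectra only in the following form, which is a consequence of Stieltjes inversion:

> **(N)** No $f_i$ can be continued analytically from $\mathbb H$ to a real point at which it takes a value in $\mathbb H$.

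Continuing a Cauchy transform by locally inverting a subordination function is a device of Belinschi [18] and of Bercovici and Wang [19]. The difficulty here is that several variables may reach the real axis together, on an irregular set.

**Lemma 1.** *Suppose that the factors in (9) are nowhere analytic, and that the product over every nonempty proper subset of $I$ is nonconstant. Then every map $u_i:\Sigma\to\mathbb H$ is proper. If $\Psi$ is nonconstant, $y:\Sigma\to\mathbb H$ is proper as well.*

*Proof.* Call a sequence in $\Sigma$ *escaping* if it has no convergent subsequence, while $y$ converges in $\mathbb H$ and every $u_i$ converges in the Riemann sphere. Its *type* is the set of $i$ for which $\lim u_i\notin\mathbb H$. The type is nonempty, because normalization is proper and $\mathcal Y\to\mathbb H$ is a finite cover. For $i$ in the type, $\lim u_i$ belongs to $\operatorname{supp}\mu_i$, since $f_i$ is continuous and real at all other points of $\hat{\mathbb R}$.

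Let $S$ be a type that is minimal under inclusion. We shall show that the product over $S$ is constant. By hypothesis this forces $S=I$ and $\Psi$ constant. So every escaping sequence has type $I$, and none exists if $\Psi$ is nonconstant. Both assertions follow, because convergence of $u_i$ in $\mathbb H$ implies that of $y$.

*Step 1: the set where points escape.* Put $J=I\setminus S$ and let $\pi:\Sigma\to\Sigma_J$ be the projection. Then

$$\prod_{i\in S}u_i^{\epsilon_i}=\Phi\circ\pi,\qquad\text{where }\ \Phi=\Psi\prod_{j\in J}u_j^{-\epsilon_j}$$

is meromorphic on $\Sigma_J$. After passing to a subsequence, the projections of an escaping sequence of type $S$ converge to a point of $\Sigma_J$. At this point $\Phi$ is finite and real. If $\Phi$ is constant nearby, the identity theorem finishes the proof.

Suppose it is not. Choose a relatively compact coordinate disc $\Delta$ about this point in which $\Phi(t)=\Phi(0)+t^m$. The set $\Gamma=\{\operatorname{Im}\Phi=0\}$ consists of $m$ diameters.

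Let $K\subset\Delta$ be the set of limits of projections of escaping sequences. It is closed in $\Delta$, it contains $0$, and $\pi$ is proper over $\Delta\setminus K$. An escaping sequence whose projections converge in $\Delta$ has type contained in $S$, and hence equal to $S$. Therefore $K\subset\Gamma$.

*Step 2: isolating the escaping sheets.* Let $n(t)$ be the number of points of $\pi^{-1}(t)$, counted with multiplicity. By properness it is finite and constant on each of the $2m$ sectors. It is lower semicontinuous because $\pi$ is holomorphic and nonconstant. Thus it is bounded on $\Delta$.

Choose $t_0\in K$ at which $n|_K$ is maximal. Take a small disc $\Delta'$ about $t_0$, meeting only the diameters through $t_0$. The components of $\pi^{-1}(\Delta')$ that contain preimages of $t_0$ are then relatively compact and cover $\Delta'$ properly, with total degree $n(t_0)$. Let $V$ be the union of the other components.

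By maximality, $V$ has no point over $K$. On the other hand, $\pi(V)$ accumulates at every point of $K\cap\Delta'$, since the corresponding escaping sequences eventually lie in $V$. The map $V\to\Delta'\setminus K$ is proper.

Fix $i\in S$. The function $u_i$ is bounded on $V$, because $y$ stays away from zero there. A sequence in $V$ whose projections tend to a point of $K\cap\Delta'$ has no limit point in $\Sigma$, and its escaping subsequences have type $S$. Hence

$$\operatorname{Im}u_i(p)\to0\quad\text{when } p\in V \text{ and }\pi(p)\text{ tends to a point of }K\cap\Delta'.\tag{10}$$

*Step 3: $K\cap\Delta'$ contains a segment.* Suppose not. Then $\Delta'\setminus K$ is connected. It contains a Jordan curve around $t_0$, obtained by crossing the finitely many rays of $\Gamma$ at points outside $K$. The sum over a fibre, with multiplicities,

$$h(t)=\sum_{p\in V,\ \pi(p)=t}u_i(p),$$

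is holomorphic and bounded on $\Delta'\setminus K$. Its imaginary part is positive and, by (10), tends to zero at $K$. In particular $h$ is nonconstant.

Let $c>0$ be the minimum of $\operatorname{Im}h$ on the curve, and let $U$ be the inside of the curve with $K$ removed. The intersection of $h(U)$ with the strip $0<\operatorname{Im}\zeta<c$ is nonempty and open. It is also closed in the strip, since a sequence in $U$ whose images converge in the strip can approach neither the curve nor $K$. So $h(U)$ contains the whole strip. This contradicts boundedness.

*Step 4: reflection.* Take a small disc that is cut into two halves by a segment of $K\cap\Delta'$ and meets $\Gamma$ nowhere else. Over at least one half, say $W$, the set $V$ has positive degree. The elementary symmetric functions of the values of $u_i$ on the fibres of $V$ are holomorphic in $W$. By (10), their imaginary parts tend to zero on the segment. By Schwarz reflection, these values are the roots of a monic polynomial whose coefficients are holomorphic in the whole disc.

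Outside a discrete set, the roots are locally holomorphic functions $w(t)$. On the side of $W$ they lie in $\mathbb H$ and satisfy $f_i(w(t))=y(t)$, so they are nonconstant. On the segment they are real. Choose a point $t_1$ of the segment and a root that is holomorphic there, with $w'(t_1)\ne0$. Then $y\circ w^{-1}$ continues $f_i$ to the real point $w(t_1)$, with the value $y(t_1)\in\mathbb H$. This contradicts (N). ∎

For additive relations the proof is identical, with $\Phi=\text{const}-\sum_{j\in J}\epsilon_ju_j$.

## Appendix 2

Here we prove Theorem 2. Fix a nontrivial minimal relation. By Lemma 1, all the maps $u_i:\Sigma\to\mathbb H$ are proper. We first compactify $\Sigma$, by an argument of the kind used for pairs of inner functions in [20].

**Lemma 2.** *The $u_i$ generate the function field of a compact Riemann surface $\mathcal X\supset\Sigma$. For every $i$,*

$$\Sigma=u_i^{-1}(\mathbb H),\qquad \partial\Sigma=u_i^{-1}(\hat{\mathbb R}).$$

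*The boundary $\partial\Sigma$ is a union of smooth circles, along which every $u_i$ is unramified and increasing.*

*Proof.* For $i,j\in I$ and $l\ge1$ consider

$$s_l(u)=\sum_{u_i(p)=u}\big(1+u_j(p)^2\big)^{-l}.$$

Both $u_i$ and $u_j$ are proper. So $s_l$ is meromorphic in $\mathbb H$ with finitely many poles, and $\operatorname{Im}s_l\to0$ on $\hat{\mathbb R}$. By reflection $s_l$ is rational. Newton's identities now show that $u_j$ is algebraic over $\mathbb C(u_i)$.

Let $\mathcal X$ be the compact surface of the field generated by all the variables. The natural map $\Sigma\to\mathcal X$ is injective off a discrete set, and hence is an open embedding. By properness, all variables take values in $\hat{\mathbb R}$ on $\partial\Sigma$. The boundary has no isolated points, by the open mapping theorem.

The germs $u_i(y)$ have real coefficients, so $\mathcal X$ carries an antiholomorphic involution that conjugates all the variables. The variables separate all but finitely many points of $\mathcal X$. Hence the involution fixes all but finitely many points of $\partial\Sigma$, and by continuity it fixes all of them.

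Near a boundary point the involution is $t\mapsto\bar t$ in a suitable coordinate. One half-disc then lies in $\Sigma$ and the other in its conjugate. It follows that $\Sigma$, its boundary and its conjugate form an open and closed set, which must be $\mathcal X$. Finally, a function that is real on a diameter and maps the upper half-disc into $\mathbb H$ has positive derivative on the diameter. At a pole we apply this to $-1/u_i$. ∎

**Gaps and poles.** Let $P\in\partial\Sigma$, and suppose that $u_j(P)$ lies in a gap of $\mu_j$ for some $j$. Then $y=f_j(u_j)$ is holomorphic near $P$ and real on the boundary. For each $i$, the function $y\circ u_i^{-1}$ continues $f_i$ across $u_i(P)$ with real values. By Stieltjes inversion, $u_i(P)$ lies in a gap of $\mu_i$. Thus

$$\mathcal G=u_i^{-1}\big(\hat{\mathbb R}\setminus\operatorname{supp}\mu_i\big)$$

does not depend on $i$. We call its components *arcs*. Each $u_i$ maps each arc bijectively onto a gap of $\mu_i$, and $y$ increases along the arc.

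Let $D_i$ be the set of poles of $u_i$, and let $d_i=|D_i|$ be its degree. The original germs at $y=0$ define a point $P_0$ that belongs to every $D_i$. All poles and zeros are simple and lie in $\mathcal G$. At poles $y=0$, and at zeros of $u_i$ we have $y=r_i\ne0$. The relation therefore gives:

> **(B)** At each point of $\mathcal X$, equally many variables of the two sides have a pole.

For sums, (B) follows instead from $u_i=-1/y+O(1)$ at a pole.

**Proof of (a).** On a given arc, $u_i$ has a pole exactly when it has a zero, since both mean that it runs over the outer gap. Fix a weight $r$. Zeros at a point with $y=r$ can come only from variables of weight $r$, so in the relation they cancel among themselves. The poles of these variables on the same arc then cancel as well. The product over the factors of weight $r$ thus has no zeros or poles, and is constant. By minimality only one weight occurs. ∎

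If two variables are affine functions of each other, they are proportional, since both vanish at $y=r$ on the arc through $P_0$. For sums they differ by a constant, since both are $-1/y+O(1)$. Minimality therefore gives:

> **(A)** No two variables on opposite sides are affine functions of each other.

**Monodromy.** We next translate the pole sets into subgroups, in the manner of Ritt [21]. Fix $i$. The monodromy group $G$ of $u_i:\mathcal X\to\hat{\mathbb C}$ acts faithfully and transitively on $D_i$. Each $P\in D_i$ gives an expansion of $u_j$ in powers of $1/u_i$, and continuation along loops permutes these expansions accordingly.

Near $P$ we have $f_j(u_j)=f_i(u_i)$, and $f_j$ is injective near infinity. So the expansion of $u_j$ at $P$ equals its expansion at $P_0$ exactly when $P\in D_j$. Consequently

$$H_j=\{g\in G:\ gP_0\in D_j\}\tag{11}$$

is a subgroup, namely the stabilizer of that expansion. We draw three conclusions.

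- The number $|D_i\cap D_j|$ divides $d_i$.
- If $D_i\subset D_j$, then $u_j$ is a rational function of $u_i$, of degree $d_j/d_i$. By (A), variables on opposite sides therefore have different pole sets.
- $P_0$ is the only common pole of all the variables, because they generate the function field.

**Proof of (b).** Suppose that $\mu_i$ is not resonant. The arc through $P_0$ shows that all the functions $f_j$ have the same image of the outer gap. On any arc containing a pole of any $u_j$, the variable $y$ runs over this image. Since $\mu_i$ is not resonant, $u_i$ runs over its own outer gap on that arc, and has its pole at the same point $y=0$. Thus $D_j\subset D_i$ for every $j$, and $u_i=b_j(u_j)$ with $b_j$ rational.

Follow the boundary circle from $P_0$ to the next pole $P_1$ of $u_i$, which may be $P_0$ again. By (B), some $u_j$ on the opposite side has a pole at $P_1$. Between $P_0$ and $P_1$ this variable runs over all of $\mathbb R$, while $u_i$ stays finite. So $b_j$ has no finite real pole. By Lemma 2 it has no nonreal pole, and its pole at infinity is simple. Hence $b_j$ is affine, contradicting (A). ∎

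From now on we use the notation of (6), with tildes on the second side.

**Proof of (c).** We may assume that $d_1$ is the largest degree on either side. Apply (11) to $u_1$. By (B), the stabilizers of $\tilde u_1,\dots,\tilde u_k$ cover $G$. Each is a proper subgroup, since $D_1\subset\tilde D_j$ would force equality. A group is never the union of two proper subgroups, so $k\ge3$.

Let $k=3$. We use Scorza's theorem [22]: if a group is the union of three proper subgroups, then each has index two, and their intersection is normal with quotient the Klein four-group. By (B), the intersection here is the stabilizer of $P_0$. Being normal, it is trivial.

Thus $d_1=4$, and $u_1$ is the quotient map by a Klein group $V_1$ of automorphisms of $\mathcal X$, which preserve $\Sigma$. For each $j$, exactly one of its involutions, $\sigma_{1j}$, fixes $\tilde u_j$. We have $D_1\cap\tilde D_j=\{P_0,\sigma_{1j}P_0\}$, and by (B) the second point is a pole of $u_1$ and $\tilde u_j$ only. The same statements hold for every variable of degree four.

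By divisibility, each $\tilde d_j$ is $2$ or $4$. No degree equals $1$: otherwise $\Sigma\cong\mathbb H$, and finite groups of automorphisms of $\mathbb H$ are cyclic. By (B), the degrees on the two sides have the same sum, which is thus at least $8$. We may therefore assume $\tilde d_1=4$, and then each $d_i$ is also $2$ or $4$.

Suppose that two degrees on one side equal four, say $d_1=d_2=4$. Each $\tilde D_j$ then contains the three distinct points $P_0$, $\sigma_{1j}P_0$, $\sigma_{2j}P_0$. So all six degrees equal four. We obtain nine distinct involutions $\sigma_{ij}$, each the unique nontrivial automorphism fixing both $u_i$ and $\tilde u_j$. Every row and every column of this array consists of the involutions of a Klein group. Computing $\sigma_{33}$ in two ways gives

$$\sigma_{11}\sigma_{12}\sigma_{21}\sigma_{22}=\sigma_{33}=\sigma_{11}\sigma_{21}\sigma_{12}\sigma_{22}.$$

So $\sigma_{12}$ and $\sigma_{21}$ commute, and by symmetry all nine commute. The Klein group of the second row then acts faithfully on $\Sigma/V_1\cong\mathbb H$, which is impossible.

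The degrees are therefore $4,2,2$ on both sides. It follows that $\tilde D_2,\tilde D_3\subset D_1$ and $D_2,D_3\subset\tilde D_1$. Hence $u_1$ is a rational function of degree two of each of $\tilde u_2,\tilde u_3$, and likewise with the sides exchanged. This is the stated form. ∎

**Proof of (d).** The set $\partial\Sigma\setminus\mathcal G$ has $d_i\,|\operatorname{supp}\mu_i|$ points for every factor. So if one support is finite, all are. For $k=3$, the degrees $4,2,2$ give $n,2n,2n$ atoms.

Suppose that the rational functions $f_1,\dots,f_k$ have pairwise disjoint sets of critical values. By (b), all $2k$ functions have degree at least two. Let $\mathsf G$ be the joint monodromy group of all branches of the $2k$ variables, now as algebraic functions of $y$. At $y=0$ only the original branch of each variable has a pole, and in the multiplicative case no branch vanishes. Continuing the relation and counting poles, we find for every $g\in\mathsf G$

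$$\#\{i:\ gu_i\ne u_i\}=\#\{j:\ g\tilde u_j\neq\tilde u_j\}.\tag{12}$$

The normal subgroup fixing all branches of $u_1,\dots,u_k$ fixes every $\tilde u_j$, by (12). By normality it fixes all their branches, so it is trivial.

Let $\mathsf G_i$ be the normal subgroup fixing all branches of the $u_l$ with $l\ne i$. These subgroups intersect pairwise trivially, so they commute with one another. By the disjointness assumption, the monodromy around any single point lies in one of them. Hence $\mathsf G=\mathsf G_1\cdots\mathsf G_k$, and in particular $\mathsf G_i$ moves $u_i$.

On $\mathsf G_i$ the left side of (12) is at most one. If $\mathsf G_i$ moved two of the $\tilde u_j$, some single element would move both, since two proper subgroups cannot cover it. So $\mathsf G_i$ moves exactly one variable $\tilde u_{j(i)}$, and by (12) this variable has the same stabilizer in $\mathsf G_i$ as $u_i$.

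Every $\tilde u_j$ is moved by some $\mathsf G_i$, so $i\mapsto j(i)$ is a bijection. Thus $u_1$ and $\tilde u_{j(1)}$ are both fixed by $\mathsf G_2,\dots,\mathsf G_k$, and have the same stabilizer in $\mathsf G$. The fields $\mathbb C(u_1)$ and $\mathbb C(\tilde u_{j(1)})$ both contain $y$, so by Galois theory they are equal. The two variables are then related by a Möbius map, which is affine because they have a common pole. This contradicts (A). ∎
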